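\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{\bf Fair DPP-based Summaries within a Factor $1+\eps$,\\ without Balance Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition DPP selects $k$ out of $m$ vectors in $\R^n$, exactly $k_i$ of them from the $i$-th of $p$ groups, with probability proportional to the squared volume they span. Celis et al.\ gave an $O(mnk)$-time sampler that, on $\beta$-balanced data, overweights no set by more than $k_1!\cdots k_p!\,\beta^{2k}$. We reduce this factor to $1+\eps$ and remove the balance assumption. Our sampler performs $O(mnk\log(1/\eps))+k^3(p\log(k/\eps))^{O(1)}$ operations in expectation, however badly the data are conditioned. In comparison, the recent FPRAS of Chen and Liu gives a total variation guarantee, in time that is a high-degree polynomial in $m$ and depends on the range of the determinants. Our main tool is a Poincar\'e inequality for partition DPPs whose constant, $14p$, depends on neither $m$ nor $k$.
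\end{abstract}

\section{Introduction}

A summary of a large dataset should cover the variety in the data, and it should give each demographic group its due share. Determinantal point processes (DPPs) address the first requirement by favoring sets of feature vectors that span a large volume. To address the second, Celis, Keswani, Straszak, Deshpande, Kathuria and Vishnoi \cite{source} condition a DPP on prescribed group quotas. The result is called a partition DPP, or $P$-DPP.

Their sampler, Sample-and-Project, makes one pass over the $m\times n$ data matrix for each of the $k$ points it selects. Its guarantee has two limitations. It needs the singular values of every group to be within a factor $\beta$ of those of the whole dataset. Even then, a set may be returned $k_1!\cdots k_p!\,\beta^{2k}$ times as often as it should be. For large $k$ this does not prevent the output from concentrating on sets that the $P$-DPP almost never produces.

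We show that both limitations can be removed at nearly the same cost. For every feasible input, our algorithm returns each set with at most $1+\eps$ times its $P$-DPP probability (Theorem~\ref{thm:main}). For fixed $\eps$, the only term of its running time that involves the size of the data is $O(mnk)$, with no dependence on $p$. The other term is $k^3(p\log 2k)^{O(1)}$. Since $k^3\le mnk$, the total is within polylogarithmic factors of the time of Sample-and-Project whenever the number of groups is polylogarithmic. For any number of groups, it is within a constant factor once $mn$ exceeds a fixed polynomial in $k$.

The cubic dependence on $k$ comes from a walk that needs only $k(p\log(k/\eps))^{O(1)}$ exchanges, each costing $O(pk^2)$. Section~\ref{sec:mixing} proves the inequality behind this bound. Informally, it says that the price of fairness in relaxation time depends only on the number of groups.

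\subsection{Related Work}

Sample-and-Project extends the adaptive sampler of Deshpande and Vempala \cite{DV}. A $P$-DPP can be sampled exactly in time $m^{O(p)}$ by interpolation \cite{CDKSV}. For constant $p$, Alimohammadi, Anari, Shiragur and Vuong \cite{AASV} showed that a walk exchanging several points at once has relaxation time $k^{O(1)}$, with an exponent that depends on $p$.

For unrestricted $p$, the closest work is that of Chen and Liu \cite{CL}, whose FPRAS covers DPPs under any matroid constraint \cite[Corollary C.13]{CL}. Their bound for estimating the normalizing constant, which they do not try to optimize, is $\widetilde O(m^{11}(m+\log\mathcal R)^2/\eps^2)$ operations and oracle calls \cite[Theorem 1.6]{CL}. Here $\mathcal R$ is the ratio of the largest to the smallest nonzero weight. Polynomial-time sampling in total variation is therefore known. For $P$-DPPs, we obtain linear dependence on the data size, nearly cubic dependence on $k$, no dependence on $\mathcal R$, and a multiplicative guarantee for each set.

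Several of our ingredients have precedents. Chen and Liu also soften the constraints and tune external fields by stochastic gradient steps. Walks through states with one defect are central to the approximation of the permanent \cite{JSV}, and restricted Poincar\'e inequalities were used for that problem in \cite{CVY}. Another FPRAS for common bases of two matroids appears in \cite{OAI}. To our recollection, it routes flows by recursive conditioning, controls their cost through the signature of a quadratic form, and observes the walk only at feasible states. We claim no novelty for that strategy. Our contribution in Section~\ref{sec:mixing} is to make the cost independent of $m$ and $k$.

Our scaling step adapts \cite{LSW,DR}, and its analysis is a capacity bound in the spirit of \cite{GL}. We use annealed importance sampling \cite{Neal} and the perceptron potential \cite{Nov}. Letting one copy of a chain tune another is familiar from ensemble samplers \cite{GW}. Gaussian projections were applied to volumes in \cite{MZ,DRad}, and volume-biased Gaussian matrices were studied in \cite{DWH}. Rejection sampling from leverage scores is a standard way to speed up DPP samplers \cite{BTA}.

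\section{The Model}

The dataset $X$ has $m$ elements, with feature vectors $v_x\in\R^n$ forming the rows of a matrix $V$. For $S\subseteq X$, let $V_S$ consist of the rows indexed by $S$ and let $G(S):=\det(V_SV_S^\top)$. The dataset is split into parts $X_1,\dots,X_p$, and $j(x)$ denotes the index of the part containing $x$. The quotas $\kappa=(k_1,\dots,k_p)$ sum to $k$. Write
\[
c(S):=(|S\cap X_1|,\dots,|S\cap X_p|),\qquad d(S):=c(S)-\kappa,\qquad \cB:=\{S:d(S)=0\}.
\]

\begin{definition}[$P$-DPP \cite{source}]
An instance is \emph{feasible} if $G(S)>0$ for some $S\in\cB$. Its $P$-DPP is the distribution $q^\star$ on $\cB$ with $q^\star_S\propto G(S)$.
\end{definition}

We assume feasibility, so $k\le\min(m,n)$. We discard parts with quota zero, so $p\le k$. We write $e_i$ for the standard basis vectors and $\norm{\cdot}$ for the Euclidean norm.

Running times count operations on real numbers. Arithmetic, comparisons, rounding, $\exp$, $\log$, and uniform or Gaussian draws have unit cost. As in the usual spectral DPP sampler, diagonalizing a symmetric $k\times k$ matrix costs $O(k^3)$. We do not analyze finite precision.

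\section{Our Algorithm}

\subsection{Square Instances and Soft Quotas}

Call an instance \emph{square} if $n=k$. In a square instance, a $k$-set $S$ with $G(S)>0$ is a \emph{basis}, and $\mu(S)\propto G(S)$ denotes the unconstrained distribution on bases.

\begin{definition}[Soft $P$-DPP]
For a square instance, $b\ge0$ and $s\in\R^p$, let $\pi_{b,s}$ be the distribution on bases with
\[
\pi_{b,s}(S)\propto G(S)\,W(c(S)),\qquad W(c):=\exp(-b\norm{c-\kappa-s}^2).
\]
\end{definition}

Conditioning $\pi_{b,s}$ on $\cB$ gives $q^\star$, for all $b$ and $s$. Multiplying all vectors of one part by a positive number also leaves $q^\star$ unchanged. We use both freedoms to make $\cB$ likely. For a square instance of dimension $k$ with $p$ parts, put
\begin{equation}\label{eq:params}
D:=2p\log(2k),\qquad R:=6\sqrt p\,D,\qquad b_*:=\log(6p)+2.
\end{equation}

An instance of dimension $\ell>k$ has a square \emph{lift}: add a part consisting of the standard basis of $\R^\ell$, with quota $\ell-k$. By Cauchy--Binet, the weights of the completions of a $k$-set $S$ by the new vectors sum to $G(S)$. Hence deleting the new vectors from a sample of the lifted $P$-DPP gives a sample of the original one.

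\subsection{The Sketch-and-Steer Algorithm}

The outer loop reduces the dimension to $\ell:=8k$. For a $k$-set $S$ with $G(S)>0$ and a matrix $\Gamma\in\R^{n\times\ell}$, let
\[
\xi_S(\Gamma):=\frac{\det(V_S\Gamma\Gamma^\top V_S^\top)}{G(S)\,\ell(\ell-1)\cdots(\ell-k+1)}.
\]
This is a probability density with respect to the standard Gaussian law of $\Gamma$ (Section~\ref{pf:sketch}). Redrawing the sketch from it removes the bias that a single sketch would introduce. The inner loop samples from a soft $P$-DPP and moves its center against the observed quota violation, until a fair set appears.

\begin{algorithm}[ht]
\caption{Sampling from a $P$-DPP}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Sketch-and-Steer}{$V,(X_i),\kappa,\eps$}
\State $t_0\gets\lceil C\log(1/\eps)\rceil$, for a large absolute constant $C$
\State Draw a standard Gaussian matrix $\Gamma\in\R^{n\times 8k}$
\For{$t=0,1,\dots,t_0$}
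\State $S\gets X\cap{}$\Call{Steer}{lift of $V\Gamma$, $\eps/(4t_0)$}
\State Redraw $\Gamma$ with density $\xi_S$
\EndFor
\State \textbf{return} $S$
\EndProcedure
\Statex
\Procedure{Steer}{square instance, $\eps'$}
\State Rescale the parts by Lemma~\ref{lem:scale}, and define $R,b_*$ by \eqref{eq:params}
\State $\theta\gets0$, \ $\delta\gets\eps'/(R^2+3)$
\Repeat
\State Draw $S$ by Lemma~\ref{lem:anneal}, with center $s=\theta/(2b_*)$ and accuracy $\delta$
\State $\theta\gets$ the projection of $\theta-d(S)$ onto the ball of radius $R$ about $0$
\Until{$S\in\cB$}
\State \textbf{return} $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Provable Guarantees}

\begin{theorem}[Approximation Guarantee]\label{thm:main}
For every feasible instance and every $\eps\in(0,1/2]$, Algorithm~\ref{alg:main} returns a set in $\cB$ whose distribution $\tilde q$ satisfies
\[
\tilde q_S\le(1+\eps)\,q^\star_S\qquad\text{for all }S\in\cB.
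\]
The expected number of operations is
\[
O\big(mnk\log(1/\eps)\big)+k^3\big(p\log(k/\eps)\big)^{O(1)},
\]
where all implied constants are absolute.
\end{theorem}

In particular, the total variation distance and the divergence $D_{KL}(\tilde q\|q^\star)$ are both at most $\eps$. The expectation of any nonnegative loss is at most $1+\eps$ times its value under $q^\star$.

A $\beta$-balanced partition has $\norm{V_{X_i}}_F^2\ge\norm V_F^2/\beta^2$ for every $i$, which forces $p\le\beta^2$. On the inputs covered by \cite{source}, our running time is therefore at most $mnk\,(\beta\log(k/\eps))^{O(1)}$.

The theorem follows from four lemmas, proved in Section~\ref{sec:proofs}. The last three concern feasible square instances.

\begin{lemma}[Sketching]\label{lem:sketch}
Let $\mathsf K$ be the kernel on the support of $q^\star$ that, from $S$, draws $\Gamma$ with density $\xi_S$ and then draws a set from the $P$-DPP of $V\Gamma$. There are absolute constants $c_0\in(0,1)$ and $C_0$ such that, for all $t\ge0$,
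\[
\mathsf K^{t+1}(S,S')\le\big(1+C_0(1-c_0)^t\big)q^\star_{S'}.
\]
The matrix $\Gamma$ can be drawn in $O(nk^2)$ operations.
\end{lemma}

\begin{lemma}[Scaling]\label{lem:scale}
In $O(mk^2)+k^3(p\log2k)^{O(1)}$ operations, one can rescale the parts so that $\mu(\cB)\ge e^{-D}$.
\end{lemma}

\begin{lemma}[Soft Sampling]\label{lem:anneal}
Suppose $\mu(\cB)\ge e^{-D}$. After $O(mk^2+pk^3)$ operations of preprocessing, given $\norm s\le R$ and $\delta\in(0,1/2]$, one can draw a basis whose law is pointwise at most $(1+\delta)\pi_{b_*,s}$. Each draw takes $k^3(p\log(k/\delta))^{O(1)}$ expected operations.
\end{lemma}

\begin{lemma}[Steering]\label{lem:steer}
For $\eps'\in(0,1]$, \textsc{Steer} makes at most $R^2+2$ draws in expectation. Its output law is pointwise at most $e^{\eps'}q^\star$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely $V\Gamma$ and $V$ have the same independent $k$-sets, so each call to \textsc{Steer} receives a feasible instance. By Lemma~\ref{lem:steer}, round $0$ ends in the support of $q^\star$. Each later round applies a kernel that is entrywise at most $e^{\eps/(4t_0)}\mathsf K$. For large $C$, Lemma~\ref{lem:sketch} gives
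\[
\tilde q_S\le e^{\eps/4}(1+\eps/4)\,q^\star_S\le(1+\eps)\,q^\star_S.
\]

Drawing $\Gamma$ and forming $V\Gamma$ cost $O(mnk)$. The lift has $m+8k$ vectors, dimension $8k$ and $p+1$ parts. By Lemmas~\ref{lem:scale}--\ref{lem:steer}, a call to \textsc{Steer} costs $O(mk^2)+k^3(p\log(k/\eps))^{O(1)}$ in expectation, whatever $\Gamma$ is. There are $O(\log(1/\eps))$ rounds.
\end{proof}

\section{The Price of Fairness in Mixing}\label{sec:mixing}

All instances in this section are square. Exchanges of one point need not connect the fair bases, so a walk has to pass through unfair ones. We show that one misplaced point suffices, at a price linear in $p$.

\begin{definition}[Local Energy]
For a real function $f$ on $k$-sets and a $(k-1)$-set $T$, let
\[
\cE_f(T):=\min_{t\in\R}\sum_{x\notin T}G(T+x)\big(f(T+x)-t\big)^2.
\]
\end{definition}

\begin{theorem}\label{thm:poincare}
For every square instance and every $f$,
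\[
\min_{t\in\R}\sum_{S\in\cB}G(S)\big(f(S)-t\big)^2\le14p\sum_{i=1}^p\ \sum_{T:\,c(T)=\kappa-e_i}\cE_f(T).
\]
\end{theorem}

For $u_1,\dots,u_k\in\R^X$, define the symmetric multilinear form
\[
M(u_1,\dots,u_k):=\sum_{x_1,\dots,x_k\in X}u_1(x_1)\cdots u_k(x_k)\det(v_{x_1},\dots,v_{x_k})^2.
\]
Let $M_f$ be the same sum with the extra factor $f(\{x_1,\dots,x_k\})$. We identify an element with its indicator vector and write $a_j$ for the indicator of $X_j$. For $r\in\mathbb Z_{\ge0}^p$, the symbol $a^r$ stands for $r_j$ arguments equal to $a_j$, for each $j$.

The form $M$ is a positive multiple of the mixed discriminant of the matrices $\sum_xu_l(x)v_xv_x^\top$. We can therefore use the following classical result.

\begin{lemma}[Alexandrov's Inequality \cite{Alex}]\label{lem:alex}
Let $a,u_3,\dots,u_k\ge0$ and $B(\cdot,\cdot):=M(\cdot,\cdot,u_3,\dots,u_k)$. Then $B(a,u)^2\ge B(a,a)B(u,u)$ for all $u\in\R^X$.
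\end{lemma}

We need three consequences, where $a,a',a''\ge0$.
\begin{itemize}
\item[(A1)] If $B(a,a)>0$, then $-B$ is positive semidefinite on $\{u:B(a,u)=0\}$.
\item[(A2)] If $B(a,a')$ and $B(a,a'')$ are positive, then $B(a,a)B(a',a'')\le2B(a,a')B(a,a'')$. To see this, scale both of these numbers to $1$ and take $u=a'+a''$.
\item[(A3)] Give $M$ exactly $y$ arguments $a$ and $k'-y$ arguments $a'$, the others being fixed and nonnegative. The resulting sequence in $y$ is log-concave and has no internal zeros. Indeed, adding a small multiple of the identity to each matrix shows that it is a limit of positive log-concave sequences.
\end{itemize}

Both sides of Theorem~\ref{thm:poincare} are continuous in the vectors and unchanged by adding zero vectors. Until the end of its proof, we may thus assume that each part has at least $k$ elements and that every $k$-set is a basis. Then $M(\sigma,a^r)>0$ whenever $\sigma$ is a tuple of distinct elements and $|\sigma|+|r|=k$, where $|r|=\sum_jr_j$.

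For $|\sigma|+|r|=k-1$, let $\cE(\sigma,r)$ be the sum of $\cE_f(\sigma\cup\tau)$ over tuples $\tau\in\prod_jX_j^{r_j}$ such that $\sigma\tau$ has distinct entries. If $r_l\ge1$, then
\begin{equation}\label{eq:energy}
\cE(\sigma,r)=\sum_{x\in X_l\setminus\sigma}\cE(\sigma x,r-e_l).
\end{equation}
The next two lemmas are proved in Sections~\ref{pf:transport} and~\ref{pf:cov}. The first charges a factor $r_j$ for part $j$. The second recovers a factor $1/r_i$, and a good choice of $i$ makes the two cancel.

\begin{lemma}[Transport]\label{lem:transport}
Let $|\sigma|+|r|=k-1$ and $M(\sigma,a^r,u)=0$. Put
\[
N_j:=M(\sigma,a^r,u^2a_j),\qquad Q_j:=-M(\sigma,a^{r-e_j},u,u),
\]
where $u^2a_j$ is a pointwise product and $Q_j:=0$ if $r_j=0$. Then $Q_j\ge0$ and
\[
M_f(\sigma,a^r,u)^2\le\cE(\sigma,r)\sum_{j=1}^p\Big(\sqrt{N_j}+\sqrt{2r_jQ_j}\Big)^2.
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $|\sigma|+|r|=k$, $i\ne j$ and $r_i,r_j\ge1$. Let $\varpi(x)\propto M(\sigma,a^{r-e_i},x)$ be a distribution on $X_i\setminus\sigma$. If $\psi$ is supported on $X_i\setminus\sigma$ and $\E_\varpi\psi=0$, then
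\[
-M(\sigma,a^{r-e_i-e_j},\psi,\psi)\le\frac7{2r_i}\,M(\sigma,a^{r+e_i-e_j})\,\E_\varpi\psi^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
For $|\sigma|+|r|=k$, let $\mathcal V(\sigma,r):=\min_tM_{(f-t)^2}(\sigma,a^r)$. We show by induction on $|r|$ that
\begin{equation}\label{eq:ind}
\mathcal V(\sigma,r)\le14p\sum_{j:\,r_j\ge1}r_j\,\cE(\sigma,r-e_j).
\end{equation}
For empty $\sigma$ and $r=\kappa$, this is the theorem multiplied by $k_1!\cdots k_p!$. For $r=0$ both sides vanish.

Let $Z:=M(\sigma,a^r)$. For indices $i,j$ in the support of $r$, set
\[
\rho_{ij}:=\frac{r_j}{r_i}\cdot\frac{M(\sigma,a^{r+e_i-e_j})}Z.
\]
For $j\ne l$, apply (A2) to $M(\sigma,a^{r-e_j-e_l},\cdot,\cdot)$ with $(a,a',a'')=(a_j,a_i,a_l)$. This gives $\rho_{ij}\rho_{jl}\le2\rho_{il}$. Since $\rho_{ii}=1$, the relation ``$\rho_{ij}>2$'' is irreflexive and transitive. Hence some $i$ satisfies $\rho_{ij}\le2$ for all $j$. Fix it.

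Draw a completion of $\sigma$ of type $r$ with probability proportional to $G$. Its first entry $x$ from $X_i$ has the law $\varpi$ of Lemma~\ref{lem:cov}. Let $\psi(x):=\E[f\mid x]-\E f$ and $U:=Z\,\E_\varpi\psi^2$. Then $M(\sigma,a^{r-e_i},\psi)=0$ and $M_f(\sigma,a^{r-e_i},\psi)=U$.

We apply Lemma~\ref{lem:transport} to $(\sigma,r-e_i,\psi)$. Here $N_i=U$, and $N_j=0$ for $j\ne i$. The sum of $\psi$ over the $r_i$ entries from $X_i$ has nonnegative second moment, which gives $(r_i-1)Q_i\le U$. For $j\ne i$ with $r_j\ge1$, Lemma~\ref{lem:cov} gives $r_jQ_j\le\frac72\rho_{ij}U\le7U$. Therefore
\[
U^2\le\cE(\sigma,r-e_i)\big((1+\sqrt2)^2+14(p-1)\big)U,
\]
so $U\le14p\,\cE(\sigma,r-e_i)$. By the law of total variance,
\[
\mathcal V(\sigma,r)=U+\sum_{x\in X_i\setminus\sigma}\mathcal V(\sigma x,r-e_i).
\]
By induction and \eqref{eq:energy}, the last sum is at most $14p\sum_j(r-e_i)_j\,\cE(\sigma,r-e_j)$. This proves \eqref{eq:ind}.
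\end{proof}

\subsection{A Walk for Soft Quotas}

The constant in Theorem~\ref{thm:poincare} does not depend on the dimension, so we can add arbitrarily many auxiliary coordinates. In Section~\ref{pf:soft} we use them to simulate the Gaussian weight $W$, and obtain the following.

\begin{lemma}\label{lem:soft}
Let $b>0$ and $s\in\R^p$.
\begin{itemize}
\item[(a)] For $\lambda\in\R_{>0}^p$ and $S=T+x$, put $\omega(T,S):=G(S)\lambda_{j(x)}\sum_{i}W(c(T)+e_i)/\lambda_i$. Then every $f$ satisfies
\[
\min_t\sum_SG(S)W(c(S))(f(S)-t)^2\le14(p+1)\sum_T\min_t\sum_{S\supset T}\omega(T,S)(f(S)-t)^2.
\]
\item[(b)] If $v$ is an integer multiple of $e_i$ or of $e_i-e_j$, then for $S\sim\pi_{b,s}$,
\[
\E e^{2b\,v\cdot d(S)}\cdot\E e^{-2b\,v\cdot d(S)}\le e^{2b\norm v^2}.
\]
\end{itemize}
\end{lemma}

Part (a) holds for every $\lambda$, but a poor choice makes the associated walk spend most of its time on sets that are unlikely under $\pi_{b,s}$. We read a good $\lambda$ off a second sample $S'$. With $\Delta:=c(S)-c(S')$, define
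\[
\lambda_j:=e^{-2b(d_j(S')-s_j)},\qquad
g_j(S):=1+\sum_{i\ne j}e^{2b(\Delta_j-\Delta_i-1)},\qquad
h(S):=\frac1k\sum_{x\in S}g_{j(x)}(S)\ge1.
\]

\begin{algorithm}[ht]
\caption{One move of $S$, guided by $S'$}\label{alg:move}
\begin{algorithmic}[1]
\Repeat \Comment{each iteration is one \emph{exchange}}
\State Pick $x\in S$ with probability $\propto g_{j(x)}(S)$, and let $T\gets S-x$
\State Pick $y\in X\setminus T$ with probability $\propto\lambda_{j(y)}G(T+y)$, and let $S\gets T+y$
\Until{a fresh coin with success probability $1/h(S)$ succeeds}
\end{algorithmic}
\end{algorithm}

The \emph{pair walk} acts on pairs of bases. With probability $1/2$ it does nothing. Otherwise it picks one of the two bases uniformly and moves it by Algorithm~\ref{alg:move}, guided by the other.

\begin{lemma}\label{lem:walk}
For $b>0$, the pair walk is reversible with respect to $\Pi:=\pi_{b,s}\otimes\pi_{b,s}$. It has nonnegative spectrum and spectral gap $\Omega(1/(pk))$. The expected number of exchanges in one step, as a function of the starting pair, has $L^2(\Pi)$ norm at most $2p^2e^{6b}$.
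\end{lemma}

\section{Proofs}\label{sec:proofs}

We first prove the lemmas of Section~\ref{sec:mixing}, since the analysis of the algorithm uses them.

\subsection{Proof of Lemma~\ref{lem:transport}}\label{pf:transport}

\begin{proof}
That $Q_j\ge0$ is (A1) with $a=a_j$. We prove the bound by induction on $|r|$. If $r=0$, then $M_f(\sigma,u)=M_{f-t}(\sigma,u)$ for every constant $t$, and the claim is Cauchy--Schwarz.

Otherwise fix $l$ with $r_l\ge1$. Let $r':=r-e_l$, $Y:=X_l\setminus\sigma$ and $B(\cdot,\cdot):=M(\sigma,a^{r'},\cdot,\cdot)$. The weights $B(x,y)$ are positive for distinct $x,y\in Y$, and $\sum_{x\in Y}B(x,u)=0$. Hence the Laplacian system
\[
\sum_{y\in Y}B(x,y)\big(\phi(x)-\phi(y)\big)=B(x,u)\qquad(x\in Y)
\]
has a solution $\phi$ supported on $Y$. Adding a constant on $Y$, we arrange that $B(\phi,a_l)=0$. Put
\[
\eta:=\tfrac12\sum_{x,y\in Y}B(x,y)\big(\phi(x)-\phi(y)\big)^2=B(\phi,u)=B(\phi^2,a_l)-B(\phi,\phi).
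\]
By (A1) and Cauchy--Schwarz, $\eta^2\le-B(\phi,\phi)\,Q_l\le\eta Q_l$. Thus $\eta\le Q_l$.

For $x\in Y$, let $w_x(y):=\phi(y)-\phi(x)$ for $y\in Y$ and $w_x(y):=0$ otherwise. Let $u_x:=u+w_x$. Then $B(x,u_x)=0$, so the induction hypothesis applies to $(\sigma x,r',u_x)$. Denote its parameters by $N_j^x$ and $Q_j^x$. Since $w_x(y)=-w_y(x)$ and $M_f$ is symmetric,
\begin{equation}\label{eq:split}
M_f(\sigma,a^r,u)=\sum_{x\in Y}M_f(\sigma x,a^{r'},u_x).
\end{equation}

For $j\ne l$ we have $\sum_xN_j^x=N_j$. The triangle inequality gives $(\sum_xN_l^x)^{1/2}\le\sqrt{N_l}+\sqrt{2\eta}$. For $r_j'\ge1$, let $B_j(\cdot,\cdot,\cdot):=M(\sigma,a^{r'-e_j},\cdot,\cdot,\cdot)$. Then
\[
\sum_xQ_j^x=Q_j-2\sum_xB_j(x,w_x,u)-\sum_xB_j(x,w_x,w_x).
\]
The first sum on the right vanishes by antisymmetry. The second equals
\[
B_j(\phi^2,a_l,a_l)-B_j(\phi,\phi,a_l)=\tfrac12\sum_{x,y\in Y}B_j(x,y,a_l)\big(\phi(x)-\phi(y)\big)^2.
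\]
This is nonnegative, and it equals $\eta$ when $j=l$. By Minkowski's inequality, it follows that for every $j$,
\begin{equation}\label{eq:mink}
\sum_x\Big(\sqrt{N_j^x}+\sqrt{2r_j'Q_j^x}\Big)^2\le\Big(\sqrt{N_j}+\sqrt{2r_jQ_j}\Big)^2.
\end{equation}
For $j=l$ we used $\sqrt\eta+\sqrt{(r_l-1)(Q_l-\eta)}\le\sqrt{r_lQ_l}$, which is Cauchy--Schwarz. Now bound each term of \eqref{eq:split} by the induction hypothesis, apply Cauchy--Schwarz over $x$, and use \eqref{eq:energy} and \eqref{eq:mink}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov}}\label{pf:cov}

\begin{proof}
Let $Y:=X_i\setminus\sigma$, write $\E$ for $\E_\varpi$, and put
\[
B(\cdot,\cdot):=M(\sigma,a^{r-e_i-e_j},\cdot,\cdot)/M(\sigma,a^{r+e_i-e_j}).
\]
Then $B(a_i,a_i)=1$, and $B(x,a_j)\propto\varpi(x)$ on $Y$. The matrix $B(x,y)/(\varpi(x)\varpi(y))$ on $Y$ has zero diagonal. By (A1) it is negative semidefinite on vectors with sum zero. By Schoenberg's theorem \cite{Sch}, any such matrix has entries $\frac12\norm{z_x-z_y}^2$ for some Euclidean points $z_x$.

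Translate the points so that $\E z=0$, and let $\chi(x):=\norm{z_x}^2$. Then $\E\chi=B(a_i,a_i)=1$. For every $g$ supported on $Y$,
\begin{equation}\label{eq:embed}
B(g,g)=\E[g]\,\E[g\chi]-\norm{\E[gz]}^2,\qquad B(g,a_i)=\tfrac12\E[g(1+\chi)].
\end{equation}

Draw a completion of $\sigma$ of type $r+e_i-e_j$ with probability proportional to $G$. It has $r_i+1$ entries from $X_i$, and any two of them have joint law $B(x,y)$. The sum of $g$ over these entries has nonnegative variance, so
\[
B(g^2,a_i)+r_iB(g,g)\ge(r_i+1)B(g,a_i)^2\ge r_iB(g,a_i)^2.
\]
Substituting \eqref{eq:embed} gives
\[
\norm{\E[gz]}^2+\tfrac14\big(\E[g(\chi-1)]\big)^2\le\frac1{2r_i}\E[g^2(1+\chi)].
\]
Fix a unit vector $w$. The choices $g=\langle w,z\rangle/(1+\chi)$ and $g=(\chi-1)/(1+\chi)$ yield
\[
\E\frac{\langle w,z\rangle^2}{1+\chi}\le\frac1{2r_i},\qquad\E\frac{(\chi-1)^2}{1+\chi}\le\frac2{r_i}.
\]
For $0\le y\le\chi$ we have $y(\chi-2)\le(\chi-1)^2$, that is, $y\le(3y+(\chi-1)^2)/(1+\chi)$. Taking $y=\langle w,z\rangle^2$ shows that $\E\langle w,z\rangle^2\le7/(2r_i)$. Finally, \eqref{eq:embed} and Cauchy--Schwarz give
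\[
-B(\psi,\psi)=\norm{\E[\psi z]}^2=\max_{\norm w=1}\big(\E[\psi\langle w,z\rangle]\big)^2\le\frac7{2r_i}\E\psi^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:soft}}\label{pf:soft}

\begin{proof}
Fix a large integer $L$ and let $t_i:=e^{-2bs_i}$. We extend the instance by a new part $X_0$ and, for each $i\le p$ and $l\le L$, by two new coordinate axes. Each axis carries two new vectors.
\begin{itemize}
\item The first axis carries a vector of squared length $1$ in $X_0$ and one of squared length $e^{-b(2l-1)}t_i$ in $X_i$.
\item The second carries a vector of squared length $1$ in $X_i$ and one of squared length $e^{-b(2l-1)}/t_i$ in $X_0$.
\end{itemize}
Give $X_i$ the quota $k_i+L$ and $X_0$ the quota $pL$. The extended instance is square. Each of its bases consists of an old basis and one vector from each new axis.

On the axes with index $i$, the total weight of the choices that put $L+y$ vectors in $X_i$ is the coefficient of $z^y$ in
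\[
\prod_{l=1}^L\big(1+e^{-b(2l-1)}t_iz\big)\big(1+e^{-b(2l-1)}(t_iz)^{-1}\big).
\]
Jacobi's triple product identity states that, for $0<q<1$ and $z\ne0$,
\[
\prod_{l\ge1}(1-q^{2l})(1+q^{2l-1}z)(1+q^{2l-1}/z)=\sum_{y\in\mathbb Z}q^{y^2}z^y.
\]
So, as $L\to\infty$, our coefficient tends to $e^{-b(y+s_i)^2}$ times a positive constant independent of $y$. Let $W_L(c)$ be the product over $i$ of the coefficients with $y=k_i-c_i$. Then $W_L$ tends pointwise on $\mathbb Z^p$ to a positive multiple of $W$.

\smallskip
(a) Multiplying the vectors of $X_i$ by $\sqrt{\lambda_i}$ and dividing $W(c)$ by $\prod_i\lambda_i^{c_i}$ reduces the claim to $\lambda=(1,\dots,1)$, with a different center $s$. In that case, apply Theorem~\ref{thm:poincare} to the extended instance, letting the value of $f$ on a basis depend only on its old vectors. The left side gives an old basis $S$ the weight $G(S)W_L(c(S))$.

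On the right side, dependent sets have zero local energy. So do independent sets that miss a new axis, because $f$ is constant on their extensions to bases. Every remaining set consists of an old $(k-1)$-set $T$ and one vector from each new axis. For fixed $T$, those with a deficit in part $i\ge1$ contribute $W_L(c(T)+e_i)\cE_f(T)$. Those with a deficit in $X_0$ contribute $W_L(c(T))\cE_f(T)$. Letting $L\to\infty$ gives
\[
\min_t\sum_SG(S)W(c(S))(f(S)-t)^2\le14(p+1)\sum_T\Big(W(c(T))+\sum_{i=1}^pW(c(T)+e_i)\Big)\cE_f(T).
\]
Now replace $s$ by $s+\tau(1,\dots,1)$. Up to a common factor, this fixes $W(c)$ when $|c|=k$ and multiplies it by $e^{-2b\tau}$ when $|c|=k-1$. Letting $\tau\to\infty$ removes the term $W(c(T))$.

\smallskip
(b) In the extended instance, the bases of type $r$ have total weight $M(a^r)/\prod_jr_j!$. By (A3), this is log-concave without internal zeros along each direction $e_i-e_j$, including $j=0$. Let $Z(v):=\sum_SG(S)W(c(S)-v)$. Shifting the quotas of $X_1,\dots,X_p$ by $\pm v$, compensating in $X_0$, and letting $L\to\infty$ gives $Z(v)Z(-v)\le Z(0)^2$. The claim follows because
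\[
Z(v)/Z(0)=e^{-b\norm v^2}\,\E e^{2b\,v\cdot(d(S)-s)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}

\begin{proof}
Fix $S'$ and write $\pi=\pi_{b,s}$. With our choice of $\lambda$, direct substitution gives
\[
\omega(S-x,S)=G(S)W(c(S))\,g_{j(x)}(S).
\]
One exchange is therefore two steps of the random walk on the bipartite graph with edge weights $\omega$. Its kernel $P$ is reversible with respect to the measure $\nu:=h\pi$ and has spectrum in $[0,1]$. Dividing Lemma~\ref{lem:soft}(a) by the normalizing constant of $\pi$ gives
\begin{equation}\label{eq:P}
\Var_\pi f\le14(p+1)k\,\langle f,(I-P)f\rangle_\nu.
\end{equation}

Let $\alpha:=1/h$, viewed also as a diagonal matrix. Algorithm~\ref{alg:move} has kernel $K=\sum_{t\ge0}(P(1-\alpha))^tP\alpha$, which is reversible with respect to $\alpha\nu=\pi$. Suppose $Kf=\tau f$, with $\E_\pi f=0$ and $\E_\pi f^2=1$. Put $F:=\alpha f+(1-\alpha)\tau f$. Then $PF=Kf=\tau f$ and $F-PF=(1-\tau)\alpha f$. Hence
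\[
\langle PF,(I-P)PF\rangle_\nu\le\langle F,(I-P)F\rangle_\nu=(1-\tau)\,\E_\pi\big[(\alpha+(1-\alpha)\tau)f^2\big]\le1-\tau.
\]
Applying \eqref{eq:P} to $PF$ gives $\tau^2\le14(p+1)k(1-\tau)$. Thus $K$ has gap at least $1/(56(p+1)k)$, for every $S'$.

Under a product measure, the variance is at most the sum of the two expected conditional variances. The gap of the pair walk is therefore at least a quarter of this bound. Its spectrum is nonnegative because it is lazy.

Let $N(S)$ be the expected number of exchanges in a move from $S$. It is finite because $\alpha>0$, and it satisfies $N=1+P((1-\alpha)N)$. Taking the inner product with $N$ gives
\[
\norm N_\nu^2\le\langle N,1\rangle_\nu+\tfrac12\norm N_\nu^2+\tfrac12\norm{(1-\alpha)N}_\nu^2.
\]
Since $1-(1-\alpha)^2\ge\alpha$, we get $\E_\pi N^2\le2\E_\pi[hN]$, and so $\E_\pi N^2\le4\E_\pi h^2$.

Now average over $S'\sim\pi$. By independence and Lemma~\ref{lem:soft}(b) with $v=2(e_j-e_i)$, each function $e^{2b(\Delta_j-\Delta_i-1)}$ has $L^2(\Pi)$ norm at most $e^{-2b}e^{8b}=e^{6b}$. Hence $h$ has norm at most $p^2e^{6b}$.
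\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}\label{pf:sketch}

\begin{proof}
Let the columns of $U\in\R^{n\times k}$ be an orthonormal basis of the row space of $V_S$, and let $Y:=U^\top\Gamma$. Then $\xi_S=\det(YY^\top)/(\ell\cdots(\ell-k+1))$. By Gram--Schmidt, under the Gaussian law $\xi_S$ is a product of independent variables $\chi^2_\nu/\nu$ with $7k<\nu\le8k$. Each has mean $1$, and its moments of order $3$ and $-3$ are
\[
\frac{(\nu+2)(\nu+4)}{\nu^2}\qquad\text{and}\qquad\frac{\nu^3}{(\nu-2)(\nu-4)(\nu-6)}.
\]
Both are $1+O(1/k)$. Hence $\E\xi_S=1$ and $\E\xi_S^{\pm3}=O(1)$.

To draw $\Gamma$ with density $\xi_S$, generate the rows of $Y$ in order. The component of row $l$ in the span of the earlier rows is standard Gaussian. Its orthogonal component has uniform direction and squared length $\chi^2_{\ell-l+3}$, the size-biased version of $\chi^2_{\ell-l+1}$. Then set $\Gamma:=UY+(I-UU^\top)\Gamma'$, with $\Gamma'$ standard Gaussian. This costs $O(nk^2)$.

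Let $\bar\xi:=\sum_Sq^\star_S\xi_S$. Then $\mathsf K(S,S')=q^\star_{S'}\,\E[\xi_S\xi_{S'}/\bar\xi]$, so $\mathsf K$ is reversible with respect to $q^\star$. Convexity gives $\E\bar\xi^{-3}=O(1)$. H\"older's inequality then gives both
\[
\E[\xi_S\xi_{S'}/\bar\xi]=O(1)\qquad\text{and}\qquad1\le\E[\xi_S\xi_{S'}/\bar\xi]\;\E\bar\xi\;\E\xi_S^{-1}\;\E\xi_{S'}^{-1}.
\]
Thus $c_0q^\star\le\mathsf K(S,\cdot)\le C_0q^\star$ for absolute constants $c_0,C_0>0$. By the lower bound, the law after $t$ steps is a mixture that gives $q^\star$ weight $1-(1-c_0)^t$. One more step and the upper bound finish the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}

\begin{proof}
Compute $A_i:=\sum_{x\in X_i}v_xv_x^\top$ in $O(mk^2)$ operations, and let $A:=\sum_iA_i$. For a set $I$ of parts, write $A_I$, $c(I)$ and $\kappa(I)$ for the corresponding sums over $I$. By Cauchy--Binet,
\[
F(\theta):=\log\E_\mu e^{\theta\cdot d(S)}=\log\det\Big(\sum_ie^{\theta_i}A_i\Big)-\log\det A-\theta\cdot\kappa.
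\]
In particular $\E_\mu c_i=\tr(A^{-1}A_i)$.

\medskip\noindent\textbf{Centering the counts.}
Let $u:=\E_\mu d(S)$, whose entries sum to zero. Suppose $\norm u_\infty>1/(2p)$, and put $\gamma:=\norm u_\infty/(2p)$. Sorting the entries, we find a number $y$ and a nonempty proper set $I$ with $u_i\le y-\gamma$ on $I$ and $u_i\ge y+\gamma$ outside $I$. Whatever the sign of $y$, we have $\sum_{i\in I}u_i\le-\gamma$.

Multiply the matrices $A_i$, $i\in I$, by $\alpha\ge1$. If $t_1,\dots,t_k\in[0,1]$ are the eigenvalues of $A^{-1/2}A_IA^{-1/2}$, the mean of $c(I)$ becomes
\[
\varphi(\alpha)=\sum_l\frac{\alpha t_l}{1-t_l+\alpha t_l}.
\]
This increases to $\operatorname{rank}A_I$, which by feasibility is at least $\kappa(I)\ge\varphi(1)+\gamma$. We choose $\alpha$ so that $\eta:=\varphi(\alpha)-\varphi(1)$ lies in $[\gamma/4,\gamma/2]$.

To find such an $\alpha$, note that while $\varphi$ crosses this window, some summand grows by at least $\gamma/(4k)$ and so meets a multiple of $\gamma/(4k)$. For each nonconstant summand, the values of $\alpha$ at which it meets such multiples form an explicit increasing list. Binary search in these lists costs $O(k^2\log(2pk))$.

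The mean of $c_i$ does not increase for $i\notin I$, since $A$ grows. It does not decrease for $i\in I$, since we could equally have divided the other matrices by $\alpha$. So the change $u'$ in $u$ has nonnegative entries summing to $\eta$ on $I$, and nonpositive entries summing to $-\eta$ outside $I$. Hence
\[
\norm{u+u'}^2-\norm u^2=2\sum_i(u_i-y)u_i'+\norm{u'}^2\le-4\gamma\eta+2\eta^2\le-\frac{3\gamma^2}4\le-\frac{3\norm u^2}{16p^3}.
\]
Initially $\norm u\le2k$. After $O(p^3\log(2pk))$ iterations we therefore have $\norm u_\infty\le1/(2p)$. The iterations use only the matrices $A_i$, and the vectors are rescaled once at the end. This gives the stated running time.

\medskip\noindent\textbf{A lower bound on $F$.}
Now $\E_\mu c(I)\ge\kappa(I)-1/2$ for every $I$. Since $c(I)$ is an integer in $[0,k]$, it follows that $\mu(c(I)\ge\kappa(I))\ge1/(2k)$. Thus $F(t\mathbf1_I)\ge-\log(2k)$ for all $t\ge0$.

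The off-diagonal entries of $\nabla^2F$ have the form $-\tr(B_iB_j)$ with $B_i,B_j\succeq0$, so they are nonpositive. Its rows sum to zero because $F$ is constant along $\mathbf1$. Therefore $\mathbf1_I^\top\nabla^2F\,\mathbf1_{I'}\ge0$ whenever $I\subseteq I'$.

Up to a multiple of $\mathbf1$, any $\theta$ equals $\sum_{l<p}\tau_l\mathbf1_{I_l}$ with $\tau_l\ge0$ and nested sets $I_l$. As a function of the $\tau_l$, $F$ vanishes at $0$ and has nonnegative mixed partial derivatives. Hence
\begin{equation}\label{eq:cap}
F(\theta)\ge\sum_{l<p}F(\tau_l\mathbf1_{I_l})\ge-p\log(2k).
\end{equation}

\medskip\noindent\textbf{From $F$ to $\mu(\cB)$.}
Let $\mu_\theta(S)\propto\mu(S)e^{\theta\cdot d(S)}$. Set $\theta_p=0$ and choose $\theta_{p-1},\dots,\theta_1$ in turn. Given $c_j=k_j$ for all $j<i$, the law of $c_i$ under $\mu_\theta$ does not depend on $\theta_1,\dots,\theta_{i-1}$. By (A3), with $a=a_i$ and $a'=\sum_{j>i}e^{\theta_j}a_j$, this law is log-concave without internal zeros. By feasibility it is positive at $k_i$. So some $\theta_i$ makes $k_i$ a mode, which then has probability at least $1/(k+1)$.

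For the resulting $\theta$ we have $\mu_\theta(\cB)\ge(k+1)^{-p}$. By \eqref{eq:cap},
\[
\mu(\cB)=e^{F(\theta)}\mu_\theta(\cB)\ge(2k)^{-2p}=e^{-D}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anneal}}

\begin{proof}
\textbf{Primitives.}
With $A_i$ and $A$ as above, compute the leverage scores $\tau_x:=v_x^\top A_{j(x)}^+v_x$ and the vectors $\hat v_x:=A^{-1/2}v_x$. Build alias tables for sampling proportionally to $\tau_x$ within each part, and proportionally to $\norm{\hat v_x}^2$ in $X$. This costs $O(mk^2+pk^3)$.

An exchange then costs $O(pk^2)$ in expectation. We maintain $V_S^{-1}$ by rank-one updates. One of its columns, $z$, is normal to the span of $T$, and $G(T+y)\propto\langle z,v_y\rangle^2$. Choose a part $j$ with probability proportional to $\lambda_jz^\top A_jz$. Then propose $y\in X_j$ proportionally to $\tau_y$ until one is accepted, accepting with probability $\langle z,v_y\rangle^2/(\tau_y\,z^\top A_jz)\le1$. A trial costs $O(k)$ and succeeds with probability $1/\operatorname{rank}A_j\ge1/k$.

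An exact sample from $\mu$ costs $O(k^3\log2k)$ in expectation \cite{HKPV,BTA}. Select $k$ points in turn, each with probability proportional to the squared distance of $\hat v_x$ from the span of the earlier ones. The normalizers are $k,k-1,\dots,1$, so the result has law $\mu$. Rejection from the weights $\norm{\hat v_x}^2$ implements this with $O(k\log2k)$ expected trials, each of cost $O(k^2)$.

\medskip\noindent\textbf{The schedule.}
For a pair of bases $\mathbf x=(S,S')$, let
\[
H(\mathbf x):=\norm{d(S)-s}^2+\norm{d(S')-s}^2\le H_{\max}:=2(2k+R)^2.
\]
Put $D':=2D+2b_*R^2$ and, for a large absolute constant $C_1$,
\[
J:=\lceil C_1\log(D'H_{\max}/\delta)\rceil,\qquad\Lambda:=D'+J,\qquad\eta:=\Lambda^{-2}J^{-4},\qquad\zeta:=e^{-J}.
\]
Let $b_0:=0$, $b_1:=\eta/H_{\max}$, and $b_{t+1}:=\min\{(1+\eta)b_t,b_*\}$ for $t\ge1$, until $b_L=b_*$. For large $C_1$ we have $L\le J/\eta$ and $L\zeta\le\delta/100$.

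Let $\Pi_t:=\pi_{b_t,s}\otimes\pi_{b_t,s}=(\mu\otimes\mu)e^{-b_tH}/Z_t$. The pairs in $\cB\times\cB$ show that $Z_t\ge e^{-D'}$. Put $Y_t:=(b_{t+1}-b_t)H$ and $\mathcal A_t:=\{Y_t\le\eta\Lambda\}$. The event $\mathcal A_0$ always holds. For $t\ge1$,
\begin{equation}\label{eq:kill}
\Pi_t(\mathcal A_t^c)\le\Pi_t(b_tH>\Lambda)\le e^{D'-\Lambda}=\zeta.
\end{equation}

A \emph{run} starts from $\mathbf x_0\sim\mu\otimes\mu$ with weight $w_0=1$, and has stages $t=0,\dots,L-1$. If $\mathbf x_t\notin\mathcal A_t$, the run dies. Otherwise it sets $w_{t+1}:=w_te^{-Y_t(\mathbf x_t)}$ and obtains $\mathbf x_{t+1}$ from $\mathbf x_t$ by $O(pkJ)$ steps of the pair walk with parameter $b_{t+1}$. By Lemma~\ref{lem:walk}, we may take enough steps to contract mean-zero functions in $L^2(\Pi_{t+1})$ by the factor $\zeta/2$.

The final weight $w$ is $w_L$ if the run survives, and $0$ otherwise. Since $Z_t\Pi_te^{-Y_t}=Z_{t+1}\Pi_{t+1}$ and the walk preserves $\Pi_{t+1}$, induction gives
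\begin{equation}\label{eq:dom}
\E[w;\ \mathbf x_L=\mathbf x]\le Z_L\Pi_L(\mathbf x)\qquad\text{for every }\mathbf x.
\end{equation}

\medskip\noindent\textbf{Moments of the weight.}
Fix a real $\alpha$ with $|\alpha|\le J$, and let $\gamma_t:=e^{-\alpha Y_t}\mathbf1_{\mathcal A_t}$. Let $f_t$ be the density with respect to $\Pi_t$ of the measure $\E[w_t^\alpha;\ \text{alive},\ \mathbf x_t=\cdot\,]$, and let $m_t$ be its total mass. We claim that
\[
\norm{f_t-m_t}_{L^2(\Pi_t)}\le\zeta m_t.
\]
This holds for $t=0$. Suppose it holds for $t$. On $\mathcal A_t$, both $e^{Y_t}$ and $\gamma_t$ lie in $[0.9,1.1]$. Since $m_{t+1}=\E_{\Pi_t}[f_t\gamma_t]$, Cauchy--Schwarz and \eqref{eq:kill} give
\begin{equation}\label{eq:mass}
(1-3\zeta)\,\E_{\Pi_t}\gamma_t\le m_{t+1}/m_t\le(1+3\zeta)\,\E_{\Pi_t}\gamma_t.
\end{equation}
In particular $m_{t+1}\ge0.8\,m_t$. Before the walk, the density with respect to $\Pi_{t+1}$ is $f_t\gamma_t\Pi_t/\Pi_{t+1}$. On $\mathcal A_t$ we have $\Pi_t/\Pi_{t+1}\le e^{Y_t}\le1.1$. So the squared $L^2(\Pi_{t+1})$ norm of this density is at most
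\begin{equation}\label{eq:warm}
1.1^3(1+\zeta^2)m_t^2\le4m_{t+1}^2.
\end{equation}
The contraction by $\zeta/2$ proves the claim for $t+1$.

Let $y_t:=\E_{\Pi_t}[Y_t\mid\mathcal A_t]$ and $\bar w:=\exp(-\sum_ty_t)$. Jensen's inequality and Hoeffding's lemma give
\[
(1-\zeta)e^{-\alpha y_t}\le\E_{\Pi_t}\gamma_t\le e^{-\alpha y_t+(J\eta\Lambda)^2/8},
\]
and $L(J\eta\Lambda)^2\le1/J$. For $\alpha=1$ we have $Z_{t+1}/Z_t\ge\E_{\Pi_t}\gamma_t\ge1/2$, and so
\[
\E_{\Pi_t}\gamma_t\ge Z_{t+1}/Z_t-\zeta\ge(1-2\zeta)Z_{t+1}/Z_t.
\]
Multiplying \eqref{eq:mass} over $t$ now yields
\begin{equation}\label{eq:moments}
\Prob[w>0]\ge\tfrac12,\qquad\E w\ge\max\Big\{\frac{\bar w}2,\Big(1-\frac\delta8\Big)Z_L\Big\},\qquad\E[w^\alpha;\,w>0]\le2\bar w^\alpha\quad(|\alpha|\le J).
\end{equation}

\medskip\noindent\textbf{Cost of a run.}
Take $\alpha=0$ in \eqref{eq:warm}. At the start of the walk in stage $t$, the sub-probability law of a living run has density of $L^2(\Pi_{t+1})$ norm at most $2$. The walk does not increase this norm. By Cauchy--Schwarz and Lemma~\ref{lem:walk}, each step makes at most $4p^2e^{6b_*}=O(p^8)$ exchanges in expectation. A run therefore has expected cost
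\[
O\big(k^3\log2k+L\cdot pkJ\cdot p^8\cdot pk^2\big)=k^3(p\log(k/\delta))^{O(1)}.
\]

\medskip\noindent\textbf{The sampler.}
Perform runs until one survives, and let $w'$ be its weight. Then perform fresh runs, accepting each with probability $\min\{1,w/(4w')\}$. Return the first basis of the final pair of the first accepted run.

Let $\varphi(y):=\E\min\{w,y\}$. Given $w'$, the expected number of fresh runs is $4w'/\varphi(4w')$. By \eqref{eq:dom}, the accepted pair has law at most $\Pi_L\cdot Z_L/\varphi(4w')$. Dividing all weights and $Z_L$ by $\bar w$, we may assume that $\bar w=1$. Then \eqref{eq:moments} gives
\[
\tfrac12\le Z_L\le4,\qquad\Prob[w\ge\tfrac12]\ge\tfrac12-2^{1-J}\ge\tfrac14,\qquad\E(w-2)_+\le2^{2-J},
\]
where the lower bound on $Z_L$ uses $Z_L\ge\E w$.

Consequently $\varphi(y)\ge\frac14\min\{y,\frac12\}$ for all $y>0$, and $\varphi(y)\ge(1-\delta/4)Z_L$ for $y\ge2$. Moreover $\E[1/w';\,w'<\frac12]\le2^{1-J}\E(w')^{-J}\le2^{3-J}$. Hence
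\[
\E\frac{Z_L}{\varphi(4w')}\le\frac1{1-\delta/4}+16\,\E\Big[\frac1{w'};\,w'<\frac12\Big]\le\frac1{1-\delta/4}+2^{7-J}\le1+\delta.
\]
This is the pointwise bound. The expected total number of runs is at most $2+\E[4+32w']=O(1)$, and Wald's identity bounds the expected cost.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steer}}

\begin{proof}
We first show that a good $\theta$ exists. For $d\in\mathbb Z^p$, let $\varrho(d):=\mu(d(S)=d)/\mu(\cB)$. Put $b_\circ:=\log(6p)$ and
\[
\Phi(\theta):=\log\sum_d\varrho(d)\,e^{\theta\cdot d-b_\circ\norm d^2}.
\]
Then $\Phi\ge0$, and $\Phi(0)\le D$ by Lemma~\ref{lem:scale}. Let $\theta^*$ minimize $\Phi(\theta)+\norm\theta/(6\sqrt p)$. Then $\norm{\theta^*}\le R$ and $\norm{\nabla\Phi(\theta^*)}\le1/(6\sqrt p)$. The gradient is the mean of $d$ under $\pi_{b_\circ,\theta^*/(2b_\circ)}$, so under this law $\sum_i|\E d_i|\le1/6$.

Every integer $y$ satisfies $y_+\le e^{2b_\circ(y-1)}$. Lemma~\ref{lem:soft}(b) with $v=e_i$ therefore gives $\E(d_i)_+\cdot\E(d_i)_-\le e^{-2b_\circ}$. Hence $\E|d_i|\le2e^{-b_\circ}+|\E d_i|$, and $\Prob[d\ne0]\le\frac13+\frac16=\frac12$. Equivalently,
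\begin{equation}\label{eq:good}
\sum_{d\ne0}\varrho(d)\,e^{\theta^*\cdot d-b_\circ\norm d^2}\le1.
\end{equation}

Next we bound the number $N$ of draws. Consider a draw with parameter $\theta$. Let $\pi_\theta:=\pi_{b_*,\theta/(2b_*)}$ and $\Psi(d):=(\theta-\theta^*)\cdot d-\norm d^2$. A nonzero violation has $\norm d^2\ge2$, and $b_*=b_\circ+2$. So for $d\ne0$,
\[
\pi_\theta(d(S)=d)\le\varrho(d)\,e^{\theta\cdot d-b_*\norm d^2}\le\varrho(d)\,e^{\theta^*\cdot d-b_\circ\norm d^2}\,e^{\Psi(d)-2}.
\]
Since $y_-e^y\le1/e$ for all real $y$, \eqref{eq:good} gives $\E_{\pi_\theta}\Psi_-\le e^{-3}$. The actual law of the draw is at most $2\pi_\theta$, so under it $\E\Psi_-\le1/2$.

Projection onto the ball does not increase the distance to $\theta^*$. The change in $\norm{\theta-\theta^*}^2$ is therefore at most
\[
-2\Psi(d)-\norm d^2\le2\Psi(d)_--2\cdot\mathbf1[d\ne0].
\]
Sum over the first $\min\{N,t\}$ draws, of which at most one has $d=0$, and take expectations. This gives $0\le R^2-\E\min\{N,t\}+2$. Thus $\E N\le R^2+2$.

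Finally, let $\nu_t$ be the law of the $t$-th draw given the past, and let $\theta_t$ be its parameter. From $\nu_t\le(1+\delta)\pi_{\theta_t}$, applied to the complement of $\cB$, we get $\pi_{\theta_t}(\cB)\le\nu_t(\cB)+\delta$. For $S\in\cB$ it follows that
\[
\nu_t(S)\le(1+\delta)\,\pi_{\theta_t}(\cB)\,q^\star_S\le(1+\delta)\big(\nu_t(\cB)+\delta\big)q^\star_S.
\]
Since $\E\sum_{t\le N}\nu_t(\cB)=1$, the probability of returning $S$ is
\[
\E\sum_{t\le N}\nu_t(S)\le(1+\delta)(1+\delta\,\E N)\,q^\star_S\le e^{\delta(R^2+3)}q^\star_S=e^{\eps'}q^\star_S.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

Every feasible $P$-DPP can be sampled without overweighting any set by more than $1+\eps$. The cost is that of $O(\log(1/\eps))$ executions of Sample-and-Project, plus a term independent of the size and conditioning of the data.

The result is theoretical, and we report no experiments. Up to logarithmic factors, our proofs bound the additive term by $p^{19}k^3$. We have not optimized the exponent of $p$, and only one of these factors comes from Theorem~\ref{thm:poincare}. A mixing bound for the pair walk from an arbitrary start could remove the annealing, and with it a good part of the loss. It would also be interesting to sample exactly in the same time, and to obtain a comparable running time under general matroid constraints.

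\end{document}
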